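\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\X}{\mathbf X}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\hf}{\widehat f}

\title{On the optimality of total variation regularization\\ in the tomography of piecewise constant objects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least squares with a total variation penalty is a standard reconstruction method in tomography, but the optimal rate for objects with smooth edges has been established only for other procedures, such as curvelet thresholding. We prove that total variation attains this rate, up to logarithmic factors, on piecewise constant objects whose edges are separated closed $C^2$ curves. For sufficiently finely binned X-ray data with Gaussian noise of level $\eps$, its squared $L^2$ error is of order $\eps^{4/5}$. In three dimensions, with a bound on the sup-norm added to the estimator, the rate is $\eps^{2/3}$ and is again minimax. We then show that tomography is a critical case. For finely sampled planar designs that smooth by $\beta\in(0,1)$ derivatives, we determine the exponent of the prediction loss of the optimally tuned estimator on this class. It equals the minimax exponent if and only if $\beta\ge1/2$, the smoothing order of the X-ray transform.
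\end{abstract}

\section{Introduction}

Total variation (TV) regularization \cite{ROF} is widely used in computed tomography because it produces sharp edges \cite{SP}. The statistical benchmark for this problem is due to Cand\`es and Donoho \cite{CD}. For planar objects with $C^2$ edges and noise of level $\eps$, the minimax squared error is $\eps^{4/5+o(1)}$. Curvelet thresholding attains it, whereas wavelet methods give $\eps^{2/3}$ and linear methods give $\eps^{1/2}$. The TV penalty measures only the length of an edge and ignores its curvature. To our knowledge, it has not been shown to improve on the wavelet rate in this problem.

We approach the question through the work of Dalalyan, Hebiri and Lederer \cite{DHL} on the Lasso. They showed that strong correlations between covariates can help prediction and that moderate ones can defeat every choice of the tuning parameter. They also proved that one-dimensional TV denoising is nearly optimal for piecewise constant signals with well spaced jumps. All three findings turn out to have counterparts for indirect observations of images.

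Let $\Omega$ be the unit ball of $\R^d$, $d\in\{2,3\}$, and extend functions on $\Omega$ by zero. We observe
\begin{equation}\label{model}
y=\X f^*+\xi,\qquad \xi\sim\mathcal N_n(0,\sigma^2\mathbf I_n),
\end{equation}
where $\X:L^2(\Omega)\to\R^n$ is a known linear map. Put $\|v\|_n^2=n^{-1}\sum_iv_i^2$ and
\[
\eps=\sigma/\sqrt n,\qquad L=\log(1/\eps).
\]
The TV-estimator is any solution of the convex problem
\begin{equation}\label{est}
\hf_\lambda\in\arg\min_{u\in\U}\Big\{\frac12\|y-\X u\|_n^2+\lambda\TV(u)\Big\}.
\end{equation}
Here $\TV(u)=|Du|(\R^d)$ is the isotropic total variation, and $\U$ is the set of functions of bounded variation that vanish outside $\Omega$ and satisfy $|u|\le M$. We take $M\in[1,\infty]$ if $d=2$, so that no bound is needed in the plane, and $M\in[1,\infty)$ if $d=3$. By the coarea formula, \eqref{est} with $M=\infty$ is a Lasso whose covariates are the vectors $\X\mathbf 1_A/\TV(\mathbf 1_A)$, $A\subset\Omega$. The more $\X$ smooths, the more the covariates of nearby sets are correlated.

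\begin{definition}\label{def:design}
The design has \emph{order $\beta$ and resolution $s$}, with constants $C_*$ and $\kappa$, if $n\le\eps^{-\kappa}$ and, for all $u\in L^2(\Omega)$,
\begin{gather}
\|\X u\|_n\le C_*\|u\|_{H^{-\beta}},\qquad \|\X u\|_n\le\eps^{-\kappa}\|u\|_1,\label{D1}\\
\|u\|_{H^{-\beta}}\le C_*\big(\|\X u\|_n+s^\beta\|u\|_2\big).\label{D2}
\end{gather}
\end{definition}

Throughout, the design is of this type, with $0<\beta<1$ if $d=2$ and $1/2\le\beta<1$ if $d=3$. Binned X-ray transforms have order $1/2$ (Example~\ref{ex:xray}). The second bound in \eqref{D1} and compactness in $L^1$ ensure that \eqref{est} has a solution. Our results hold for all solutions.

\begin{definition}
Fix $\varrho_0\in(0,1/4]$. The class $\F$ consists of the functions $f$ on $\Omega$ with $|f|\le1$ whose extension by zero is locally constant off an \emph{edge} $\Gamma$ and jumps across each component of $\Gamma$. Here $\Gamma$ is a nonempty compact $C^2$ hypersurface without boundary, not necessarily connected, at distance at least $\varrho_0$ from the complement of $\Omega$. Its reach is at least $\varrho_0$: every point at distance less than $\varrho_0$ from $\Gamma$ has a unique nearest point on $\Gamma$.
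\end{definition}

The paper makes three contributions.
\begin{enumerate}
\item For X-ray tomography with sufficiently fine bins, the estimator \eqref{est} with $\lambda=\eps^{4/(d+3)}$ has squared $L^2$ error of order $\eps^{4/(d+3)}$ on $\F$, up to logarithms. No estimator has a better exponent (Corollary~\ref{cor:xray}). The tuning parameter depends only on the noise level.

\item For every admissible $\beta\ge1/2$ and sufficiently fine resolution, we prove an oracle inequality with leading constant one whose remainder is the minimax prediction rate on $\F$, up to logarithms (Theorem~\ref{thm:upper} and Proposition~\ref{prop:minimax}).

\item For $d=2$, $\beta<1/2$ and fine resolution, we find the exact exponent of the prediction loss of the unconstrained estimator. It is strictly worse than the minimax exponent, even if $\lambda$ is chosen with knowledge of $f^*$ and $\xi$ (Theorem~\ref{thm:lower}).
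\end{enumerate}

The class $\F$ is smaller than that of \cite{CD}, which allows smooth variation between the edges, although the two have the same minimax exponent in planar tomography. We do not treat such variation, nor corners or junctions. We have not optimized the powers of $L$.

\subsection{Notation}
We write $\|\cdot\|_p$ and $\|\cdot\|_{H^a}$ for the Lebesgue and Sobolev norms on $\R^d$, and $\langle\cdot,\cdot\rangle_n$ for the inner product associated with $\|\cdot\|_n$. We set
\[
m=d-1,\qquad \alpha=\beta+1-d/2\ge0,\qquad \bar\beta=\beta\wedge\tfrac12 .
\]
For $u\in L^1(\R^d)$ we put $\X u=\X(u\mathbf 1_\Omega)$ and $Z(u)=\langle\xi,\X u\rangle_n$. This is a centered Gaussian variable with standard deviation $\eps\|\X u\|_n$.

Given $f\in\F$, let $\varrho(x)$ be the distance from $x$ to its edge $\Gamma$. On $\{\varrho<\varrho_0\}$, let $\nu$ be the gradient of the signed distance to $\Gamma$, oriented towards the larger value of $f$. The signed distance is $C^2$, and $|\nabla\nu|\le C$ on $\{\varrho\le\varrho_0/2\}$. The area of $\Gamma$ and $\TV(f)$ are bounded in terms of $\varrho_0$. The subscript $\tau$ denotes the component of a vector orthogonal to $\nu$.

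We denote by $\rho_r$ a standard nonnegative mollifier supported in the ball of radius $r$. We fix a smooth nonincreasing function $\chi$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Positive constants $c,C$ depend only on $d,\beta,\varrho_0,C_*,\kappa$ and $M$, unless stated otherwise. All statements are for $\eps$ below a threshold with the same dependence.

\subsection{Outline of the paper}
Section~\ref{sec:noise} presents the bound on the stochastic term from which both the upper and the lower bounds follow. Section~\ref{sec:fast} derives the rates and applies them to tomography. Section~\ref{sec:limits} shows that optimality fails for $\beta<1/2$. Related work is discussed in Section~\ref{sec:disc} and open questions in Section~\ref{sec:concl}. Proofs are in Section~\ref{sec:proofs}.

\section{A weighted bound for the projected noise}\label{sec:noise}

For a finite set $T\subset L^2(\Omega)$, let $\Pi_T$ be the orthogonal projector of $\R^n$ onto the span of $\{\X g:g\in T\}$. As in \cite{DHL}, we split the stochastic term:
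\begin{equation}\label{split}
Z(u)=\langle\Pi_T\xi,\X u\rangle_n+Z_T(u),\qquad Z_T(u):=\langle(\mathbf I_n-\Pi_T)\xi,\X u\rangle_n .
\end{equation}
The first part contributes about $\eps^2|T|$ to the loss. We choose $T$ so that the second part is controlled by a weighted total variation, with a weight that is small near the edge and depends on the direction of the gradient. Below, $\ell$ is a length scale along the edge and $b$ is a length scale away from it.

\begin{proposition}\label{prop:noise}
There are constants $\bar\ell\in(0,\varrho_0/8]$ and $C_0$ with the following property. Let $f\in\F$, $\eps^2\le\ell\le\bar\ell$ and $\ell\le b\le1$. There exist a finite set $T$ and an event $\mathcal B(f,\ell,b)$ of probability at least $1-\eps^2$ on which
\[
\|\Pi_T\xi\|_n\le C\eps\,(L\ell^{-m}+b^{-d})^{1/2}
\]
and, for all $\theta\in(0,1]$ and $u\in C_c^\infty(\R^d)$,
\begin{align}
|Z_T(u)|\le C_0\eps L^{5/2}\bigg\{&\int\big[b^\alpha\wedge\ell^\alpha(\varrho/\ell)^{\beta+1/2}\big]\,|\nabla u|\nonumber\\
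&+\ell^\alpha\theta^{\bar\beta-3/2}\int_{\{\varrho<\ell\}}\big(\theta^2|\nabla u|+\theta|(\nabla u)_\tau|\big)\bigg\}+\eps^7\TV(u).\label{noise}
\end{align}
\end{proposition}

To absorb these terms into the penalty we use a vector field that nearly agrees with the normal on $\Gamma$ and whose length decreases away from $\Gamma$ as fast as the weight increases. Its squared Sobolev norm plays the part of an inverse weighted compatibility factor.

\begin{proposition}\label{prop:field}
Let $f\in\F$, $\eps^2\le\ell\le\bar\ell$, $0<\mu\le1$ and $w(r)=1\wedge\mu(r/\ell)^{\beta+1/2}$. There is a compactly supported $C^2$ vector field $z$ such that
\[
|z|\le1-w(\varrho)\ \text{ on }\R^d,\qquad |z_\tau|\le C\ell\ \text{ on }\{\varrho<\ell\},\qquad 1-z\cdot\nu\le C\ell^2\ \text{ on }\Gamma,
\]
and $\|z\|_{H^{1+\beta}}\le CL\big(\mu\ell^{-1/2-\beta}+1+\ell^{1/2-\beta}\big)$.
\end{proposition}

Let $\bar\eps=C_1\eps L^{5/2}$, where $C_1$ is a sufficiently large constant. Given $\lambda,\ell,b$, define
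\begin{equation}\label{params}
\theta=\Big(\frac{\bar\eps\ell^\alpha}{\lambda}\Big)^{2/(3-2\bar\beta)},\qquad
\delta=\theta^2+\ell^2,\qquad
B=L\big(\bar\eps\ell^{-m/2}+\eps b^{-d/2}+\lambda+\lambda\ell^{1/2-\beta}\big).
\end{equation}

\begin{proposition}\label{prop:key}
There is a constant $c_1>0$ such that the following holds on the event $\mathcal B(f,\ell,b)$. For every $\lambda$ satisfying
\begin{equation}\label{cond}
\lambda\ge\eps^2\vee\bar\eps b^\alpha,\qquad \delta\le1/2,\qquad s^\beta B\le c_1\lambda,
\end{equation}
and every $v\in\U$, with $E(v)=(\TV(v)-\TV(f))_+$,
\begin{equation}\label{key}
Z(v-f)-\lambda\big(\TV(v)-\TV(f)\big)\le CB\|\X(v-f)\|_n+C\big(\lambda\delta+Bs^{\beta+1/2}\big)-\frac\lambda8E(v).
\end{equation}
\end{proposition}

Nothing is assumed about the level sets of $v$. This is why no regularity theory for the estimator is needed.

\section{Optimal rates for strongly smoothing designs}\label{sec:fast}

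Define the tuning parameter and the rate by
\begin{equation}\label{rates}
(\lambda_\eps,R_\eps)=
\begin{cases}
\Big(\eps^{\frac{4(1+2\beta)}{7+6\beta}},\ \eps^{\frac{8(1+2\beta)}{7+6\beta}}\Big),& d=2,\ 0<\beta\le1/2,\\[8pt]
\Big(\eps^{\frac{2(1+2\beta)}{d+2+2\beta}},\ \eps^{\frac{2(3+2\beta)}{d+2+2\beta}}\Big),& d\in\{2,3\},\ 1/2\le\beta<1.
\end{cases}
\end{equation}
The two lines agree when $d=2$ and $\beta=1/2$.

\begin{theorem}\label{thm:upper}
Assume $s\le L^{-1}R_\eps^{1/(1+2\beta)}$ and take $\lambda=\lambda_\eps$. For every $f^*\in L^2(\Omega)$, with probability at least $1-\eps$,
\begin{equation}\label{oracle}
\|\X(\hf_\lambda-f^*)\|_n^2\le\inf_{f\in\F}\|\X(f-f^*)\|_n^2+CL^7R_\eps .
\end{equation}
If $f^*\in\F$, then on the same event
\begin{equation}\label{L2}
\|\hf_\lambda-f^*\|_2^2\le C\,(L^7R_\eps)^{1/(1+2\beta)}.
\end{equation}
\end{theorem}

The next proposition shows that \eqref{oracle} is nearly minimax for all $\beta\ge1/2$ and that \eqref{L2} is nearly minimax for $\beta=1/2$. It uses the classical perturbations of an edge \cite{KT,CD}. We include it so that upper and lower bounds refer to the same class and designs.

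\begin{proposition}\label{prop:minimax}
Let $\beta\ge1/2$ and $s\le L^{-1}R_\eps^{1/(1+2\beta)}$. Every estimator $\widetilde f$ satisfies
\begin{gather*}
\sup_{f^*\in\F}\mathbf P\Big(\|\X(\widetilde f-f^*)\|_n^2\ge c\,(\eps^2/L)^{\frac{3+2\beta}{d+2+2\beta}}\Big)\ge c,\\
\sup_{f^*\in\F}\mathbf P\Big(\|\widetilde f-f^*\|_2^2\ge c\,(\eps^2/L)^{\frac{2}{d+2+2\beta}}\Big)\ge c.
\end{gather*}
\end{proposition}

\begin{example}[X-ray tomography]\label{ex:xray}
Let $\mathcal Ru$ be the function that assigns to a line the integral of $u$ along it. The lines of $\R^d$ form a manifold of dimension $2d-2$, which carries a measure invariant under Euclidean motions. Partition the lines that meet $\Omega$ into $n$ bins of equal measure and of diameter at most a fixed multiple of $n^{-1/(2d-2)}$. In the plane, a regular grid of $\sqrt n$ angles and $\sqrt n$ offsets will do. Let $(\X u)_i$ be the average of $\mathcal Ru$ over the $i$th bin.
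\end{example}

\begin{corollary}\label{cor:xray}
In Example~\ref{ex:xray}, assume $n\le\eps^{-\kappa}$ and $n^{-1/(2d-2)}\le L^{-1}\eps^{4/(d+3)}$. Take $\lambda=\eps^{4/(d+3)}$, with $M<\infty$ if $d=3$. For every $f^*\in\F$, with probability at least $1-\eps$,
\[
\|\hf_\lambda-f^*\|_2^2\le CL^{7/2}\eps^{4/(d+3)},\qquad \|\X(\hf_\lambda-f^*)\|_n^2\le CL^{7}\eps^{8/(d+3)}.
\]
Both rates are minimax on $\F$ up to powers of $L$.
\end{corollary}

In the plane with fixed $\sigma$, the conditions on $n$ hold for all large $n$, with $\kappa=3$. Thus, from $n$ noisy binned line integrals, unconstrained TV-penalized least squares with $\lambda$ of order $n^{-2/5}$ recovers $f^*$ with squared error $O(n^{-2/5}\log^{7/2}n)$.

\section{Limits of total variation: weakly smoothing designs}\label{sec:limits}

For $\beta<1/2$, the rate $R_\eps$ is still the right one for the TV-estimator, but it is no longer the best possible.

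\begin{theorem}\label{thm:lower}
Let $d=2$, $0<\beta<1/2$, $M=\infty$ and $s\le\eps^{2/\beta}$.
\begin{enumerate}
\item[(a)] For every $f^*\in\F$, with probability at least $1-\eps$,
\[
\inf_{\lambda>0}\|\X(\hf_\lambda-f^*)\|_n^2\ge c\,L^{-2-6/\beta}\,\eps^{\frac{8(1+2\beta)}{7+6\beta}} .
\]
Here $c$ and the threshold on $\eps$ may also depend on $f^*$.
\item[(b)] There is an estimator $\widetilde f$ with
\[
\sup_{f^*\in\F}\mathbf E\|\X(\widetilde f-f^*)\|_n^2\le CL\,\eps^{\frac{8(1+2\beta)}{6+8\beta}} .
\]
\end{enumerate}
\end{theorem}

Since $6+8\beta<7+6\beta$ exactly when $\beta<1/2$, the gap is a power of $\eps$. The infimum in (a) is inside the probability, so no rule for selecting $\lambda$ can close it.

\begin{example}[Deconvolution]
Let $(e_k)$ be the real trigonometric basis of $L^2([-2,2]^d)$, indexed by frequency. For $|k|\le1/s$ let $(\X u)_k=\sqrt n\,a_k\int ue_k$, where $a_k\asymp(1+|k|)^{-\beta}$ and $n$ is the number of these frequencies. The periodic and the ordinary $H^{-\beta}$ norms are equivalent for functions supported in $\Omega$. Hence this design has order $\beta$ and resolution $s$ whenever $s$ is a fixed positive power of $\eps$. For $d=2$, $M=\infty$ and $s=\eps^{2/\beta}$, the results above cover all $\beta\in(0,1)$: the optimally tuned TV-estimator has the minimax prediction exponent on $\F$ if and only if $\beta\ge1/2$.
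\end{example}

\section{Discussion}\label{sec:disc}

\subsection{Why the threshold is one half}
The following heuristic is not used in the proofs. Let $d=2$ and $\beta\le1/2$, and ignore logarithms. Displacing the edge by $h$ along a length $\ell$ costs $\ell h^{1+2\beta}$ in the quadratic term and $\lambda h^2/\ell$ in the penalty. The relevant displacements of a $C^2$ edge have $h=\ell^2$. The penalty therefore smooths the edge by the right amount when $\lambda=h^{2\beta}$, and the edge then contributes $h^{1+2\beta}$ to the prediction loss. The same penalty shrinks the contrast by about $\lambda$, which contributes $\lambda^2=h^{4\beta}$. The second contribution dominates if $\beta<1/2$, and the two balance at $\beta=1/2$. Stronger correlations help because they allow a smaller penalty to stiffen the edge.

\subsection{Relation to previous work on tomography and total variation}
The exponent $4/5$ was identified in \cite{CD}, where the estimator thresholds coefficients in a frame designed for curved edges. For convex edges, a nearly optimal estimator based on the support function is given in \cite{GS}. Del \'Alamo and Munk \cite{dAM} obtain nearly minimax rates for multiscale TV-estimators in inverse problems. Their bounds hold uniformly over bounded functions of bounded variation, and so do not exploit the smoothness of the edges. The deterministic theory gives rates in Bregman distance under source conditions \cite{BO} and convergence of level sets \cite{CDPP}, in terms of the $L^2$ norm of the noise. In model \eqref{model} that norm is about $\sigma$, which need not be small.

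Adaptive statistical rates for TV in several dimensions have mainly been studied for direct observations and the anisotropic penalty on a grid. H\"utter and Rigollet \cite{HR} prove oracle inequalities that cover images with edges. Faster rates are known for images that are constant on axis-aligned rectangles \cite{CG,Zhang}. Our argument allows edges of any orientation. It relies on the strict convexity of the Euclidean ball, through inequality \eqref{tilt} below, and does not apply to the anisotropic penalty.

\subsection{Origin of the tools}
The projection \eqref{split}, and the use of weights that vanish at the jumps, come from \cite{DHL}. Bounding weighted compatibility factors by an interpolating vector is developed by Ortelli and van de Geer \cite{OvdG}. Proposition~\ref{prop:field} combines this idea with the calibrations used in \cite{CDPP}. The additional ingredient here is the directional bound \eqref{noise} along a curved edge, together with a field whose Sobolev norm matches it.

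The competition between a quadratic cost of length and a random gain is familiar from interfaces in random media \cite{DEP,OPW}. The competitor in the proof of Theorem~\ref{thm:lower} is a one-scale version of constructions used there. Lower bounds that treat small and large tuning parameters by different mechanisms appear in \cite{DHL,Bellec}.

\section{Conclusions}\label{sec:concl}

For piecewise constant objects with separated $C^2$ edges, the optimal tomographic rate is attained, up to logarithms, by a convex penalty on length alone. In the plane and for the prediction loss, this is true of finely sampled designs of order $\beta\in[1/2,1)$ and false for $\beta\in(0,1/2)$.

Several questions remain open. We do not know whether Corollary~\ref{cor:xray} extends to objects with corners or with smooth variation between the edges. The $L^2$ bound \eqref{L2} is shown to be sharp only at $\beta=1/2$. Finally, we discretize the data but not the penalty, and it would be useful to know which numerical approximations of the isotropic total variation preserve the rate.

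\section{Proofs}\label{sec:proofs}

We repeatedly use the interpolation inequality $\|g\|_{H^{(1-a)p+aq}}\le\|g\|_{H^p}^{1-a}\|g\|_{H^q}^a$, $0\le a\le 1$.

\subsection{Three auxiliary results}

\begin{lemma}\label{lem:neg}
Let $\Gamma$ be the edge of some $f\in\F$ and let $g\in L^2(\R^d)$.
\begin{enumerate}
\item[(i)] If the support of $g$ has diameter at most $r$, then $\|g\|_{H^{-\beta}}\le Cr^\beta\|g\|_2$.
\item[(ii)] Let $I\subset[-\varrho_0/2,\varrho_0/2]$ be an interval. If $g$ is supported in $\{x+t\nu(x):x\in\Gamma,\,t\in I\}$ and $\int_Ig(x+t\nu(x))\,dt=0$ for all $x\in\Gamma$, then $\|g\|_{H^{-\beta}}\le C|I|^\beta\|g\|_2$.
\item[(iii)] Let $h\le r\le2$. If $|g|\le1$ and $g$ is supported in a subset of $\{\varrho\le h\}$ of diameter at most $r$, then
\[
\|g\|_{H^{-\beta}}^2\le Cr^mh\Big(h^{2\beta}+h\int_h^rt^{2\beta-2}dt\Big).
\]
For $\beta<1/2$ this is at most $Ch^{1+2\beta}$.
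\end{enumerate}
\end{lemma}

\begin{proof}
Since $\beta<d/2$, claim (i) follows by duality from the embedding $H^\beta\subset L^{2d/(d-2\beta)}$ and H\"older's inequality.

For (ii), the volume element in the coordinates $(x,t)$ is $J(x,t)\,dx\,dt$, with $c\le J\le C$ and $|\partial_tJ|\le C$. In the integral $\iint g\varphi J\,dx\,dt$ we may subtract from $\varphi J$ its average over $t\in I$. The one-dimensional Poincar\'e inequality then gives $|\int g\varphi|\le C|I|\|g\|_2\|\varphi\|_{H^1}$. Thus $\|g\|_{H^{-1}}\le C|I|\|g\|_2$, and we interpolate with $L^2$.

For (iii), bound $\|g\|_{H^{-\beta}}^2$ by the Riesz energy $C\iint|g(x)g(x')||x-x'|^{2\beta-d}$. The set $\{\varrho\le h\}$ meets any ball of radius $t$ in volume at most $Ct^m(t\wedge h)$. Summing over dyadic annuli bounds the inner integral by a constant times the expression in parentheses, and the support has volume at most $Cr^mh$.
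\end{proof}

\begin{lemma}\label{lem:interp}
Let $f\in\F$, $v\in\U$, $e=v-f$ and $E=(\TV(v)-\TV(f))_+$. For all $r\in(0,1]$,
\begin{equation}\label{interp1}
\|e\|_2\le C\big(r^{-\beta}\|e\|_{H^{-\beta}}+r^{1/2}+E\big).
\end{equation}
If $s$ is smaller than a suitable constant, then
\begin{equation}\label{interp2}
\|e\|_{H^{-\beta}}\le C\big(\|\X e\|_n+s^{\beta+1/2}+s^\beta E\big).
\end{equation}
\end{lemma}

\begin{proof}
We have $\|\rho_r*e\|_2\le Cr^{-\beta}\|e\|_{H^{-\beta}}$ and $\|e-\rho_r*e\|_1\le r\TV(e)\le Cr(1+E)$. For a constant $K$,
\[
(|e|\wedge K)^2\le2|\rho_r*e|^2+2K|e-\rho_r*e| .
\]
Hence $\||e|\wedge K\|_2$ is bounded by the right side of \eqref{interp1}. If $M<\infty$, take $K=M+1$.

If $M=\infty$, then $d=2$. Let $v_1$ be the truncation of $v$ to $[-1,1]$ and $v_2=v-v_1$. Then $|v_1-f|\le|e|\wedge2$, and $\TV(v)=\TV(v_1)+\TV(v_2)$ by the coarea formula. The field $z_0=\chi(2\varrho/\varrho_0)\nu$ has length at most one, has bounded divergence, and equals $\nu$ on $\Gamma$. Therefore
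\[
\TV(v_1)\ge-\int v_1\operatorname{div}z_0\ge\TV(f)-C\|v_1-f\|_2 .
\]
The planar Sobolev inequality gives $\|v_2\|_2\le C\TV(v_2)\le C(E+\|v_1-f\|_2)$, which proves \eqref{interp1}.

To obtain \eqref{interp2}, insert \eqref{interp1} into \eqref{D2} with $r=K's$. For a large constant $K'$, the term $C(s/r)^\beta\|e\|_{H^{-\beta}}$ is absorbed by the left side.
\end{proof}

The last lemma concerns perturbations of an edge. Fix $f\in\F$ and a box in which, after a rotation, $\Gamma$ is the graph $x_d=\gamma(x')$ of a $C^2$ function. For small $\ell$, place $N\asymp\ell^{-m}$ disjoint cubes of side $\ell$ in a fixed compact part of the base. On the $k$th cube let $\varphi_k$ be a rescaled copy of a fixed smooth nonzero bump with values in $[0,1]$. For $0<h\le\ell$ and $a\in\{0,1\}^N$, let $f_a$ be obtained from $f$ by moving the edge to the graph of $\gamma+h\sum_ka_k\varphi_k$.

\begin{lemma}\label{lem:bumps}
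Let $H$ be the Hamming distance between $a$ and $a'$. With constants that may depend on $f$,
\[
\|f_a-f_{a'}\|_2^2\asymp H\ell^mh,\qquad \TV(f_a)-\TV(f)\le C(h+h^2/\ell^2).
\]
Moreover, if $r\in[h,\ell]$ and $s^{2\beta}\le c\,hr^{2\beta-1}$ for a small enough $c$, then
\[
\|\X(f_a-f_{a'})\|_n^2\ge cH\ell^mh^2r^{2\beta-1}.
\]
\end{lemma}

\begin{proof}
The first relation is immediate. For the second, put $p=h\sum_ka_k\varphi_k$ and expand the area of the graph of $\gamma+p$ to second order. After an integration by parts the linear term is at most $C\int|p|$, and the remainder is at most $C\int|\nabla p|^2$.

For the third, use the test function
\[
\psi(x)=\sum_k(a_k-a_k')\varphi_k(x')\,\chi\big(|x_d-\gamma(x')|/2r\big).
\]
It satisfies $|\int(f_a-f_{a'})\psi|\ge cH\ell^mh$, $\|\psi\|_2^2\le CH\ell^mr$ and $\|\psi\|_{H^1}^2\le CH\ell^m/r$. By interpolation and duality,
$\|f_a-f_{a'}\|_{H^{-\beta}}^2\ge cH\ell^mh^2r^{2\beta-1}$. Now apply \eqref{D2}. The term $s^{2\beta}\|f_a-f_{a'}\|_2^2$ is absorbed because of the condition on $s$.
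\end{proof}

\subsection{Proofs for Section~\ref{sec:noise}}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
Let $S=\{\varrho<\ell\}\subset\Omega$ and $\eta=\eps^{2\kappa+8}$. We expand $u$ in a tensor Haar system on $S$ and in the usual Haar system elsewhere. All Haar functions are normalized to take the values $\pm1$ on their supports.

\emph{Step 1: atoms in $S$.} Take a maximal $\ell/4$-separated subset of $\Gamma$. It has at most $C\ell^{-m}$ points. If $\bar\ell$ is small, then near the $k$th point $\Gamma$ is a graph over the tangent cube of side $\ell$ centered at that point. Let $\gamma_k:[0,\ell)^m\to\Gamma$ be this parametrization. The patches cover $\Gamma$ with bounded overlap. Choose a Borel subset $\Gamma_k$ of each patch so that the $\Gamma_k$ partition $\Gamma$. The maps
\[
\Psi_k(p,t)=\gamma_k(p)+t\nu(\gamma_k(p)),\qquad (p,t)\in[0,\ell)^m\times[-\ell,\ell),
\]
are $C^1$ and uniformly bi-Lipschitz, and their derivatives in $p$ are orthogonal to $\nu$. Thus $U_k=u\circ\Psi_k$ satisfies
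\begin{equation}\label{chain}
|\nabla_pU_k|\le C|(\nabla u)_\tau|\circ\Psi_k,\qquad |\partial_tU_k|\le|\nabla u|\circ\Psi_k .
\end{equation}

Expand $U_k$ in the products $\psi_Q(p)\psi_I(t)$. Here $\psi_Q$ is either the constant one on $Q=[0,\ell)^m$ or a Haar function on a dyadic subcube $Q$, and $q$ denotes the side of $Q$. Likewise, $\psi_I$ is either the indicator of $I=[-\ell,0)$ or $I=[0,\ell)$, or a Haar function on a dyadic subinterval $I$ of one of these. Keep the terms with $q\ge\eta$ and $|I|\ge\eta$. Their sum is the average of $U_k$ on cells of side less than $\eta$. To each term associate the atom
\[
g=\big(\psi_Q(p)\,\psi_I(t)\,\mathbf 1\{\gamma_k(p)\in\Gamma_k\}\big)\circ\Psi_k^{-1}.
\]
Lemma~\ref{lem:neg}(ii), or Lemma~\ref{lem:neg}(i) when $\psi_I$ is an indicator, gives
$\|g\|_{H^{-\beta}}\le C|I|^\beta(q^m|I|)^{1/2}$. The coefficient of $g$ is $c_g=(q^m|I|)^{-1}\int U_k\psi_Q\psi_I$. By the $L^1$ Poincar\'e inequality,
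\begin{equation}\label{coef}
|c_g|\,\|g\|_{H^{-\beta}}\le C\times
\begin{cases}
|I|^{\beta+1/2}q^{-m/2}\int_{Q\times I}|\partial_tU_k|,&\text{if }\int\psi_I=0,\\[4pt]
|I|^{\beta-1/2}q^{1-m/2}\int_{Q\times I}|\nabla_pU_k|,&\text{if }\int\psi_Q=0.
\end{cases}
\end{equation}

\emph{Step 2: atoms outside $S$.} Expand $u$ in the usual Haar system of $[-1,1)^d$, including the constant, and keep the cubes $Q$ of side $q\ge\eta$. The atoms are the nonzero functions $g=\psi_Q\mathbf 1_{\Omega\setminus S}$. For nonconstant $\psi_Q$, Lemma~\ref{lem:neg}(i) and the Poincar\'e inequality give
\begin{equation}\label{coef2}
|c_g|\,\|g\|_{H^{-\beta}}\le Cq^{1-d}q^{\beta+d/2}\int_Q|\nabla u|=Cq^\alpha\int_Q|\nabla u| .
\end{equation}
Altogether there are at most $\eps^{-C}$ atoms, and
\[
u\mathbf 1_\Omega=\sum_gc_gg+u_0,\qquad \|u_0\|_1\le C\eta\TV(u).
\]

\emph{Step 3: the set $T$ and the event.} From Step 1, put in $T$ the atoms for which $\psi_Q$ is constant and $0$ is an endpoint of $I$. From Step 2, put in $T$ the atoms with $q>b$, which include the constant, and those with $q>\ell/4$ and $\operatorname{dist}(Q,\Gamma)<q$. At most $Cq^{-m}$ dyadic cubes of side $q$ lie within distance $q$ of $\Gamma$. Hence $|T|\le C(L\ell^{-m}+b^{-d})$.

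We have $Z_T(g)=0$ for $g\in T$. For any atom, $Z_T(g)$ is centered Gaussian with standard deviation at most $C_*\eps\|g\|_{H^{-\beta}}$. By Gaussian and chi-squared tail bounds, with probability at least $1-\eps^2$,
\[
|Z_T(g)|\le C\eps L^{1/2}\|g\|_{H^{-\beta}}\ \text{ for all atoms},\qquad
\|\Pi_T\xi\|_n\le C\eps(|T|+L)^{1/2},\qquad \|\xi\|_n\le\eps^{-\kappa}.
\]
Call this event $\mathcal B(f,\ell,b)$. On it, \eqref{D1} gives $|Z_T(u_0)|\le\eps^{-2\kappa}\|u_0\|_1\le\eps^7\TV(u)$.

\emph{Step 4: summation.} It remains to bound $\sum_{g\notin T}|c_g|\|g\|_{H^{-\beta}}$. The atoms outside $T$ are of four types.
\begin{enumerate}
\item[(a)] Step 1, with $\psi_Q$ constant. Then $0$ is not an endpoint of $I$, so $\int\psi_I=0$ and $|t|\ge|I|$ on $I$. The factor in the first line of \eqref{coef} is $\ell^\alpha(|I|/\ell)^{\beta+1/2}$. This is at most $b^\alpha\wedge\ell^\alpha(|t|/\ell)^{\beta+1/2}$ throughout the cell.

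\item[(b)] Step 1, with $\int\psi_Q=0$ and $|I|<\theta q$. Then $|I|<\ell$, so $\int\psi_I=0$. The factor in the first line of \eqref{coef} is at most $\theta^{\beta+1/2}q^\alpha\le\theta^{\bar\beta+1/2}\ell^\alpha$.

\item[(c)] Step 1, with $\int\psi_Q=0$ and $|I|\ge\theta q$. The factor in the second line of \eqref{coef} is at most $\theta^{\bar\beta-1/2}\ell^\alpha$. For $\beta<1/2$ this follows from $|I|\ge\theta q$ and $q\le\ell$. For $\beta\ge1/2$ it follows from $|I|\le\ell$, $q\le\ell$ and $m\le2$.

\item[(d)] Step 2, with $q\le b$. We claim that $\varrho\ge q\vee(\ell/4)$ on $Q$. If $q>\ell/4$, this holds by the definition of $T$. If $q\le\ell/4$, it holds because $Q$ meets $\{\varrho\ge\ell\}$ and has diameter less than $\ell/2$. Since $0\le\alpha\le\beta+1/2$, the factor $q^\alpha$ in \eqref{coef2} is at most $C[b^\alpha\wedge\ell^\alpha(\varrho/\ell)^{\beta+1/2}]$ throughout $Q$.
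\end{enumerate}
Each point lies in the cells of at most $CL^2$ atoms. Summing and using \eqref{chain} yields \eqref{noise}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:field}]
Let $r_j=2^{-j}\varrho_0/8$, and let $j_*\le CL$ be the first index with $r_{j_*}\le\ell^5$. For $0\le j\le j_*$ set
\[
\chi_j=\chi(\varrho/r_j),\qquad \nu_j=\rho_{r_j\vee\ell}*\nu,\qquad V_j=(1-w(r_j))\,\nu_j .
\]
The fields $\nu_j$ are defined on $\{\varrho\le\varrho_0/8\}$ and have length at most one. With $V_{-1}=0$ and $\chi_{j_*+1}=0$, define
\[
z=\sum_{j=0}^{j_*}(\chi_j-\chi_{j+1})V_j=\sum_{j=0}^{j_*}\chi_j(V_j-V_{j-1}).
\]

The weights $\chi_j-\chi_{j+1}$ are nonnegative, have sum at most one, and vanish unless $\varrho<r_j$. Since $w$ is nondecreasing, $|z|\le1-w(\varrho)$. At a point with $\varrho<\ell$, only indices with $r_j<4\ell$ have nonzero weight. For these $|\nu_j-\nu|\le C\ell$, so $|z_\tau|\le C\ell$. On $\Gamma$ we have $z=V_{j_*}$, where $w(r_{j_*})\le\ell^2$ and
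\[
1-\nu_{j_*}(x)\cdot\nu(x)=\frac12\int\rho_\ell(x-x')|\nu(x)-\nu(x')|^2dx'\le C\ell^2 .
\]
This proves the three pointwise claims.

For the norm, use the second expression for $z$. The term $j=0$ has bounded $H^2$ norm. For $j\ge1$,
\[
V_j-V_{j-1}=\big(w(r_{j-1})-w(r_j)\big)\nu_j+\big(1-w(r_{j-1})\big)(\nu_j-\nu_{j-1}).
\]
We have $|\nabla\nu_j|\le C$, $|\nabla^2\nu_j|\le C/r_j$ and $|\nu_j-\nu_{j-1}|\le Cr_j$. Also $\nu_j=\nu_{j-1}$ when $r_{j-1}\le\ell$. Hence the derivatives of order $k\le2$ of the $j$th term are bounded by $CA_jr_j^{-k}$, where
\[
A_j=w(r_{j-1})+r_j\mathbf 1\{r_{j-1}>\ell\}.
\]
The support of this term has volume at most $Cr_j$. By interpolation between $H^1$ and $H^2$, its $H^{1+\beta}$ norm is at most
\[
CA_jr_j^{-1/2-\beta}\le C\big(\mu\ell^{-1/2-\beta}+1+\ell^{1/2-\beta}\big).
\]
There are at most $CL$ terms.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
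Let $\mu=\bar\eps\ell^\alpha/\lambda=\theta^{3/2-\bar\beta}$. By \eqref{cond}, $\mu\le1$. Take $z$ from Proposition~\ref{prop:field} and define
\[
\Lambda(u)=-\int u\operatorname{div}z,\qquad \Delta(u)=\TV(u)-\Lambda(u)\ge0 .
\]
The measure $Df$ is the jump of $f$ times $\nu$ times surface measure on $\Gamma$. Moreover, $\lambda\mu\ell^{-1/2-\beta}=\bar\eps\ell^{-m/2}$. Proposition~\ref{prop:field} therefore gives
\begin{equation}\label{twofacts}
\Delta(f)\le C\ell^2,\qquad \lambda|\Lambda(u)|\le CB\|u\|_{H^{-\beta}} .
\end{equation}

For smooth $u$ we have $\Delta(u)=\int\mathfrak d$, where $\mathfrak d=|\nabla u|-z\cdot\nabla u\ge w(\varrho)|\nabla u|$. Since $|z|\le1$,
\begin{equation}\label{tilt}
\big|\nabla u-|\nabla u|\,z\big|^2\le2|\nabla u|\,\mathfrak d .
\end{equation}
On $\{\varrho<\ell\}$ it follows that
\[
\theta|(\nabla u)_\tau|\le C\theta\ell|\nabla u|+\theta(2|\nabla u|\mathfrak d)^{1/2}\le C\delta|\nabla u|+\mathfrak d .
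\]
In addition, $\bar\eps\,[b^\alpha\wedge\ell^\alpha(\varrho/\ell)^{\beta+1/2}]\le\lambda w(\varrho)$ and $\bar\eps\ell^\alpha\theta^{\bar\beta-3/2}=\lambda$. Thus \eqref{noise} implies
\[
|Z_T(u)|\le\frac{C_0}{C_1}\lambda\big(2\Delta(u)+C\delta\TV(u)\big)+\eps^7\TV(u),
\]
with $C$ independent of $C_1$. As $\lambda\delta\ge\eps^6$, a large enough $C_1$ gives
\begin{equation}\label{absorb}
|Z_T(u)|\le\frac\lambda2\big(\Delta(u)+\delta\TV(u)\big).
\end{equation}
For $u\in\U$, the mollifications $\rho_r*u$ converge to $u$ in $L^1$ and their total variations converge to $\TV(u)$. So \eqref{absorb} holds on $\U$.

Let $e=v-f$ and $E=E(v)$. Apply \eqref{absorb} to $v$ and to $f$, and use \eqref{split}, \eqref{twofacts} and $\TV(v)\le C+E$:
\[
Z(e)\le CB\|\X e\|_n+\frac\lambda2\Delta(v)+\frac{\lambda\delta}2E+C\lambda\delta .
\]
Next, $\TV(v)-\TV(f)=\Delta(v)-\Delta(f)+\Lambda(e)$. In particular $\Delta(v)\ge E-|\Lambda(e)|$. Using $\delta\le1/2$ and \eqref{twofacts}, we obtain
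\[
Z(e)-\lambda\big(\TV(v)-\TV(f)\big)\le CB\big(\|\X e\|_n+\|e\|_{H^{-\beta}}\big)+C\lambda\delta-\frac\lambda4E .
\]
Since $B\ge\lambda$, condition \eqref{cond} gives $s^\beta\le c_1$, so \eqref{interp2} applies. It introduces the term $CBs^\beta E$, which is at most $\lambda E/8$ if $c_1$ is small. This proves \eqref{key}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:fast}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We apply Proposition~\ref{prop:key} with $b=1$. In all cases $\lambda=\lambda_\eps$ is a power of $\eps$ with exponent less than one, so $\lambda\ge\bar\eps$. Write $\bar B=L^{7/2}R_\eps^{1/2}$.

If $d=2$ and $\beta\le1/2$, take $\ell=(\eps/\lambda)^2$. Then $R_\eps=\lambda^2$, and $\ell^2\le\lambda$ because $\lambda\ge\eps^{4/5}$. By \eqref{rates}, $(\eps/\lambda)^{4(1+2\beta)}=\lambda^{3-2\beta}$, which gives $\theta^2\le CL^5\lambda$. Moreover $s^\beta\bar B/\lambda=s^\beta L^{7/2}\to0$.

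If $\beta\ge1/2$, take $\ell=\eps^{2/(d+2+2\beta)}$. Then
\[
\lambda=\ell^{1+2\beta},\qquad \theta=C_1L^{5/2}\ell,\qquad R_\eps=\ell^{3+2\beta}=\eps^2\ell^{-m}=\lambda^2\ell^{1-2\beta}=\lambda\ell^2 .
\]
Since $s\le\ell$, we have $s^\beta\bar B/\lambda\le L^{7/2}\ell^{1/2}\to0$.

In both cases $B\le C\bar B$, $\lambda\delta\le CL^5R_\eps$, $\delta\to0$ and $s^{\beta+1/2}\le R_\eps^{1/2}$. In particular \eqref{cond} holds.

Fix $f\in\F$ attaining the infimum in \eqref{oracle} up to $R_\eps$, with $f=f^*$ if $f^*\in\F$. Put $e=\hf_\lambda-f$. The optimality condition for \eqref{est} gives
\[
\langle\X(\hf_\lambda-f^*),\X e\rangle_n\le Z(e)-\lambda\big(\TV(\hf_\lambda)-\TV(f)\big).
\]
Twice the left side equals $\|\X(\hf_\lambda-f^*)\|_n^2+\|\X e\|_n^2-\|\X(f-f^*)\|_n^2$. Bound the right side by \eqref{key} and use $2CB\|\X e\|_n\le\|\X e\|_n^2+C^2B^2$. On $\mathcal B(f,\ell,1)$ this yields
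\[
\|\X(\hf_\lambda-f^*)\|_n^2+\frac\lambda4E(\hf_\lambda)\le\|\X(f-f^*)\|_n^2+C\bar B^2,
\]
which proves \eqref{oracle}.

If $f=f^*$, then $\|\X e\|_n\le C\bar B$ and $E(\hf_\lambda)\le C\bar B^2/\lambda$. As $s^\beta\bar B\le\lambda$, inequality \eqref{interp2} gives $\|e\|_{H^{-\beta}}\le C\bar B$. Apply \eqref{interp1} with $r=\bar B^{2/(1+2\beta)}$ to get
\[
\|e\|_2^2\le Cr+CL^{14}(R_\eps/\lambda)^2 .
\]
The quantity $(R_\eps/\lambda)^2$ equals $R_\eps$ in the first case and $\ell^4$ in the second. In both it is smaller than $R_\eps^{1/(1+2\beta)}$ by a power of $\eps$. This proves \eqref{L2}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
Apply Lemma~\ref{lem:bumps} to the indicator of the centered ball of radius $1/2$, with
\[
\ell=(\eps^2/L)^{1/(d+2+2\beta)},\qquad h=\zeta\ell^2,\qquad r=\ell .
\]
For a small constant $\zeta$, the perturbed sets are convex with principal curvatures at most $3$. Their boundaries have reach at least $1/3$, so all $f_a$ belong to $\F$.

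We check the condition on $s$. For $\beta\ge1/2$ we have $2\beta(3+2\beta)\ge(1+2\beta)^2$. Hence
\[
s^{2\beta}\le L^{-1}\eps^{2(1+2\beta)/(d+2+2\beta)}=o(\ell^{1+2\beta}).
\]
Two hypotheses at Hamming distance $H$ are therefore separated by $c(H/N)\ell^{3+2\beta}$ in prediction loss and by $c(H/N)\ell^2$ in squared $L^2$ distance. If $H=1$, then \eqref{D1} and Lemma~\ref{lem:neg}(iii) give
\[
\|\X(f_a-f_{a'})\|_n^2\le CL\,\ell^mh^2\ell^{2\beta-1}\le C\eps^2 .
\]
So neighboring hypotheses have bounded Kullback--Leibler divergence. By Assouad's lemma \cite[Theorem 2.12]{Tsy}, any estimator of $a$ has expected Hamming error at least $cN$ for some $a$. That error is at most $N$, so it exceeds $cN/2$ with probability at least $c/2$. Apply this to the index of the hypothesis closest to $\widetilde f$ in the relevant distance, and use the triangle inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:xray}]
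We show that the design has order $1/2$ and resolution $s=n^{-1/(2d-2)}$, with $\kappa+1$ in place of $\kappa$. The result then follows from Theorem~\ref{thm:upper} and Proposition~\ref{prop:minimax}.

Normalize the measure so that the lines meeting $\Omega$ have mass one, and let $P$ be the operator of averaging over bins. Then $\|\X u\|_n=\|P\mathcal Ru\|_{L^2}$. For $u$ supported in a fixed ball,
\begin{equation}\label{natterer}
c\|u\|_{H^{-1/2}}\le\|\mathcal Ru\|_{L^2}\le C\|u\|_{H^{-1/2}};
\end{equation}
see \cite[Theorem II.5.1]{Nat}. Also $|(\X u)_i|\le n\|\mathcal Ru\|_{L^1}\le Cn\|u\|_1$. This gives \eqref{D1}.

The transform commutes with Euclidean motions. Thus the derivative of $\mathcal Ru$ along the flow generated by an infinitesimal motion $K$ is $\mathcal R(K\cdot\nabla u)$. By \eqref{natterer}, its $L^2$ norm is at most $C\|u\|_{H^{1/2}}$. Motions act transitively on lines, so these derivatives span every tangent space, and $\|\mathcal Ru\|_{H^1}\le C\|u\|_{H^{1/2}}$.

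Each bin lies in a ball of radius $Cs$. These balls have bounded overlap, since the bins are disjoint and have measure $s^{2d-2}$. Let $\phi$ be a smooth cutoff equal to one on $\Omega$, and consider the map $u\mapsto(\mathrm{Id}-P)\mathcal R(\phi u)$, with values in $L^2$ of the lines meeting $\Omega$. By the Poincar\'e inequality on the balls, it has norm at most $Cs$ on $H^{1/2}(\R^d)$. By \eqref{natterer}, it has norm at most $C$ on $H^{-1/2}(\R^d)$. By interpolation, its norm on $L^2(\R^d)$ is at most $Cs^{1/2}$. Together with the left inequality in \eqref{natterer}, this gives \eqref{D2}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}[Proof of part (a)]
Write $f=f^*$ and $e=\hf_\lambda-f$. Here $m=1$, $\alpha=\beta$ and $R_\eps=\lambda_\eps^2$. Put
\[
b_0=\eps/\lambda_\eps\in[\eps^{3/7},\eps^{1/5}],\qquad \lambda_-=c_2\eps b_0^\beta,
\]
where $c_2$ is a small constant. We treat three ranges of $\lambda$.

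\emph{Case 1: $\lambda\ge\lambda_\eps$.} Apply Proposition~\ref{prop:noise} with $\ell=\bar\ell$ and $b=\theta=1$. Since $\|\X u\|_n\le C\|u\|_2\le C\TV(u)$, on $\mathcal B(f,\bar\ell,1)$ we have
\[
|Z(u)|\le C\eps L^{5/2}\TV(u)\le\tfrac12\lambda\TV(u),\qquad u\in\U .
\]
The optimality condition, tested at $0$, gives $\lambda\TV(\hf_\lambda)\le\langle\xi-\X e,\X\hf_\lambda\rangle_n$. Hence
$\frac12\lambda\TV(\hf_\lambda)\le C\|\X e\|_n\TV(\hf_\lambda)$. So either $\|\X e\|_n\ge c\lambda$, or $\hf_\lambda=0$ and $\|\X e\|_n=\|\X f\|_n\ge c$ by \eqref{D2}.

\emph{Case 2: $\lambda\le\lambda_-$.} Let $V$ be spanned by at least $cb_0^{-2}$ translates, with disjoint supports in $\Omega$, of a fixed smooth bump rescaled to width $b_0$. For $g\in V$ we have $\|g\|_{H^1}\le Cb_0^{-1}\|g\|_2$. Therefore
\[
\TV(g)\le Cb_0^{-1}\|g\|_2,\qquad \|g\|_{H^{-\beta}}\ge\|g\|_2^2/\|g\|_{H^\beta}\ge cb_0^\beta\|g\|_2 .
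\]
Since $s=o(b_0)$, condition \eqref{D2} gives $\TV(g)\le Cb_0^{-1-\beta}\|\X g\|_n$. In particular $\X$ is injective on $V$.

Let $\Pi$ project onto $\X V$. Because $M=\infty$, optimality gives $\langle\xi-\X e,\X g\rangle_n\le\lambda\TV(g)$ for all $g\in V$. Thus $\|\Pi(\xi-\X e)\|_n\le C\lambda b_0^{-1-\beta}\le Cc_2\lambda_\eps$. With probability at least $1-\exp(-cb_0^{-2})$, we have $\|\Pi\xi\|_n\ge c\eps/b_0=c\lambda_\eps$. For small $c_2$ it follows that $\|\X e\|_n\ge c\lambda_\eps/2$.

\emph{Case 3: $\lambda_-<\lambda<\lambda_\eps$.} The estimator minimizes
\[
G(v)=\tfrac12\|\X(v-f)\|_n^2-Z(v-f)+\lambda\big(\TV(v)-\TV(f)\big).
\]
We show that $G$ takes a value that it cannot take close to $f$.

Choose $\lambda'=2^{-j}\lambda_\eps$ with $\lambda'/2<\lambda\le\lambda'$. There are at most $CL$ possible values of $\lambda'$, and all the events below depend on $\lambda$ only through $\lambda'$. Define
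\[
h_0=(\eps^4/\lambda')^{1/(3+2\beta)},\qquad R=h_0^{1+2\beta},\qquad \ell_0=\eps^2/R,\qquad \theta_0=h_0/\ell_0 .
\]
Direct substitution gives
\[
\lambda'\theta_0^2=R,\qquad \theta_0^{3/2-\beta}=\eps\ell_0^\beta/\lambda' .
\]
The quantity $R$ decreases in $\lambda'$ and equals $\lambda_\eps^2$ at $\lambda'=\lambda_\eps$. Hence $R\ge\lambda_\eps^2$ and $\ell_0\le b_0^2$. It follows that $\theta_0^{3/2-\beta}\le b_0^\beta/c_2\to0$ and $R\le\lambda_\eps$. All $o(\cdot)$ terms below are uniform in $\lambda$.

Apply Lemma~\ref{lem:bumps} with side $\ell_0$ and $r=h=\zeta h_0$, for a small constant $\zeta$. Its condition holds because $s\le\eps^4=o(h)$. By the Varshamov--Gilbert lemma there are $e^{cN}$ vectors $a$ at mutual Hamming distance at least $N/8$. The corresponding $\X f_a$ are at mutual distance at least $ch^{1/2+\beta}$. Sudakov's inequality gives
\[
\mathbf E\max_aZ(f_a-f)\ge c\eps N^{1/2}h^{1/2+\beta}\ge c\zeta^{1/2+\beta}R .
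\]
By Lemma~\ref{lem:neg}(iii), $\|\X(f_a-f)\|_n^2\le Ch^{1+2\beta}$ for all $a$. By Gaussian concentration, the maximum exceeds half of this lower bound with probability at least $1-e^{-cN}$, where $N\ge cb_0^{-2}$. Furthermore $\lambda h\le R^{1/2}h_0=Rh_0^{1/2-\beta}=o(R)$. On this event,
\begin{equation}\label{Gup}
G(\hf_\lambda)\le\min_aG(f_a)\le R\big(C\zeta^{1+2\beta}-c\zeta^{1/2+\beta}+C\zeta^2+o(1)\big)\le-c'R,
\end{equation}
once $\zeta$ is fixed small enough.

Now apply Proposition~\ref{prop:key} at the slightly finer scales
\[
\ell=\ell_0L^{-3/\beta},\qquad b=b_0L^{-3/\beta}.
\]
They satisfy $\eps^2\le\ell\le b$ and $\ell\le\bar\ell$. Also $\bar\eps b^\beta\le CL^{-1/2}\lambda_-\le\lambda$ and $\lambda\ge c\eps^{3/2}$. The quantities \eqref{params} are bounded as follows.
\begin{itemize}
\item We have $\theta^{3/2-\beta}\le CL^{-1/2}\theta_0^{3/2-\beta}$, so $\lambda\theta^2=o(R)$.
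\item Since $\lambda_\eps^5\ge\eps^4$, we have $\ell_0^2\le b_0^4\le\lambda_\eps$, so $\lambda\ell^2=o(R)$.
\item Since $3/\beta>6$, we have $B\le CL^{1+3/\beta}R^{1/2}=o(1)$.
\item Since $s^\beta\le\eps^2$, we have $s^\beta B=o(\lambda)$ and $Bs^{\beta+1/2}=o(R)$.
\end{itemize}
Thus \eqref{cond} holds, and on $\mathcal B(f,\ell,b)$ inequality \eqref{key} gives
\[
G(\hf_\lambda)\ge-CB\|\X e\|_n-o(R).
\]
Comparing with \eqref{Gup}, we obtain $\|\X e\|_n\ge cR/B\ge cL^{-1-3/\beta}\lambda_\eps$.

The three cases use at most $CL$ events, each failing with probability at most $\eps^2$. This proves (a).
\end{proof}

\begin{proof}[Proof of part (b)]
Every $f\in\F$ is a linear combination of at most $C$ indicators of interiors of closed curves. The coefficients lie in $[-2,2]$, and the curves have bounded length and curvature. For small $h$, replace each curve by the polygon through points at arclength spacing of order $h^{1/2}$. Round the vertices to a grid of mesh $h$ and the coefficients to multiples of $h$. Replace the interior of the curve by the set on which the polygon has nonzero winding number.

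The parametrized curve and polygon are within $Ch$ of each other, so their winding numbers agree outside $\{\varrho\le Ch\}$. The resulting function $f'$ thus differs from $f$ by at most $C$ on that set and by at most $Ch$ elsewhere in $\Omega$. By \eqref{D1} and Lemma~\ref{lem:neg}(iii), $\|\X(f-f')\|_n^2\le Ch^{1+2\beta}$.

The functions $f'$ form a finite set $\mathcal N$ with $\log|\mathcal N|\le Ch^{-1/2}\log(1/h)$. Let $\widetilde f$ be the least squares estimator over $\mathcal N$. The standard bound for least squares over a finite set gives
\[
\mathbf E\|\X(\widetilde f-f^*)\|_n^2\le C\Big(\min_{f'\in\mathcal N}\|\X(f'-f^*)\|_n^2+\eps^2\log|\mathcal N|\Big)\le C\big(h^{1+2\beta}+\eps^2h^{-1/2}\log(1/h)\big).
\]
Take $h=\eps^{4/(3+4\beta)}$.
\end{proof}

\end{document}
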